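\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{The Exact Limit of Distributed Encoding over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed encoding, $K$ source nodes send their symbols to $N$ encoding nodes, each of which computes and stores one symbol of an MDS code. Up to $\beta$ sources are adversarial, and each of these may distribute up to $v$ different symbols. The fundamental limit $t^*$ is the least $t$ for which some code allows the honest messages to be recovered, without error, from any $t$ encoding nodes. Abadi Khooshemehr and Maddah-Ali showed that the limit for linear codes over a large field is $\min\{N,K+2\beta(v-1)\}$, and conjectured that nonlinear codes do better. We determine $t^*$ for all $N>K>\beta\ge1$ and $v\ge2$, over every alphabet whose size $q$ is sufficiently large in terms of $N$ and $K$. The limit is $K$ if $q$ is a perfect $K$-th power, and $K+1$ otherwise. In particular, it does not grow with $\beta$ or $v$, and it equals $K+1$ over every large prime field. For achievability, we construct a nonlinear MDS code in which any $K+1$ nodes determine the message of an honest source, whatever the other sources send. For the converse, we show that decoding from $K$ nodes forces the alphabet to factor into $K$ equal parts.
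\end{abstract}

\section{Introduction}
An erasure code is normally computed by one encoder that sees all the data. In sharded blockchains and sensor networks, the data originate at many sources, and every storage node computes its own coded symbol from what those sources tell it. A malicious source can then tell different nodes different things. The stored symbols need no longer form a codeword, and the data of the other sources are put at risk.

Abadi Khooshemehr and Maddah-Ali \cite{AM20,AM21} formalized this as the problem of distributed encoding. There are $K$ source nodes and $N$ encoding nodes. At most $\beta$ sources are adversarial, and each of them sends at most $v$ versions of its symbol. Every encoding node stores exactly one symbol, and the code must be maximum distance separable (MDS). The question is how many encoding nodes a decoder must contact in order to recover the honest messages. This number is denoted by $t^*$, or by $t^*_{\mathrm{linear}}$ when the encoding functions are linear over the field of symbols. The main theorem of \cite{AM20} states that, over a large field,
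\begin{equation}\label{eq:linear}
t^*_{\mathrm{linear}}=\min\{N,\;K+2\beta(v-1)\}.
\end{equation}
The value of $t^*$ is left open in \cite[Section VI-A]{AM20}, with the conjecture that $t^*<t^*_{\mathrm{linear}}$ for large $N$. In this paper we find $t^*$ for all sufficiently large alphabets.

\textbf{Example 1}. Let $K=3$, $N=5$, $\beta=1$ and $v=2$. By \eqref{eq:linear}, a linear code needs all five nodes. Suppose the field has $125$ elements. Regard each symbol as a polynomial of degree at most two over $\F_5$, and let node $n$ store the values at $n$ of the three polynomials it receives. These three values make up one symbol. Any three nodes hold three values of the polynomial of each honest source, so three nodes suffice.

Over a prime field, a symbol cannot be cut into parts. Padding is not available either, because a node stores exactly one symbol, and the map from the messages to any three nodes must be a bijection. We show that in this case three nodes never suffice, and that four do once the prime is large.

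\subsection{Related work}
The closest result is \eqref{eq:linear}.\footnote{We recall that a preliminary version of \cite{AM20} announced the value $K+\beta(v-1)+1$ for unrestricted codes and large $N$, but we have not been able to consult that text. The version cited here treats $t^*$ as open. Theorem \ref{thm:main} excludes that value under its hypotheses.} The same kind of adversary was used in \cite{discrepancy} to attack the coded sharding scheme of \cite{polyshard}. For computing a polynomial of degree $d$ with Lagrange encoding, \cite{vers} obtains the threshold $v^\beta d(K-1)+1$. There, each worker sends a tag in addition to its result, and the tags show with high probability which workers received the same inputs. Our nodes also pass side information to the decoder, but they do so within the one stored symbol and with zero error. The code of Example 1 is Rabin's information dispersal \cite{rabin}, applied to each source separately.

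Our general construction draws on design theory, where MDS codes are known as orthogonal arrays of index one. Their existence over all large alphabets follows from Keevash's partite decomposition theorem \cite[Theorem 1.7]{keevash}, but that statement says nothing about inconsistent inputs. We adjoin extra symbols to a product alphabet, an idea that goes back to Wilson's construction of orthogonal Latin squares \cite{wilson74}; see Blanchard \cite{blanchard} for arrays of higher strength. The Appendix adapts the absorber construction of Delcourt, Kelly and Postle \cite{DKP}, which they extracted from Keevash's work, and which starts from integral designs \cite{GJ}. It also switches subdesigns in a vector space, in the tradition of the embedding theorems in \cite{ganter,quackenbush,lindner}. We prove every design-theoretic statement that we use.

\subsection{Contributions}
For $N>K>\beta\ge1$ and $v\ge2$, we establish the following.
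\begin{enumerate}
\item A code for every sufficiently large alphabet (Section \ref{sec:ach}).\\
The code is MDS, and any $K+1$ encoding nodes determine the message of every honest source. Neither the code nor its decoder depends on $\beta$ or $v$.
\item A criterion for decoding from $K$ nodes, valid for every alphabet (Sections \ref{sec:ach} and \ref{sec:con}).\\
This is possible if and only if the alphabet has size $s^K$ and an $(N,K)$ MDS code exists over $s$ symbols.
\item The value of $t^*$ for every sufficiently large alphabet (Section \ref{sec:main}).\\
In particular, the conjecture of \cite{AM20} holds for every $N\ge K+2$ over every sufficiently large field.
\end{enumerate}
Section \ref{sec:form} recalls the model and Section \ref{sec:main} states the results. Sections \ref{sec:ach} and \ref{sec:con} contain the achievability and converse proofs. Section \ref{sec:disc} discusses decoding complexity and field size.

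\section{Problem Formulation}\label{sec:form}
We use the $(N,K,\beta,v)$ distributed encoding system of \cite{AM20}. Write $[m]=\{1,\dots,m\}$. The alphabet $\F$ has $q\ge2$ elements. It is a field in \cite{AM20}, but the field structure is needed only to define linear codes, so we allow any finite set.

Source node $k\in[K]$ sends $x_{nk}\in\F$ to encoding node $n\in[N]$. The sources are split into an adversarial set $\mathcal A$, with $|\mathcal A|\le\beta<K$, and an honest set $\mathcal H$. If $k\in\mathcal H$, then $x_{nk}=x_k$ for all $n$. If $k\in\mathcal A$, then $x_{1k},\dots,x_{Nk}$ take at most $v$ distinct values. Node $n$ stores
\[
y_n=f_n(x_{n1},\dots,x_{nK}),\qquad f_n:\F^K\to\F .
\]
A code is \emph{$t$-correct} if it meets two requirements.
\begin{itemize}
\item For each $\cT\subseteq[N]$ with $|\cT|=t$, a decoding function maps $(y_n)_{n\in\cT}$ to $(\hat x_1,\dots,\hat x_K)$, and
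\begin{equation}\label{eq:correct}
\hat x_k=x_k\quad\text{for all }k\in\mathcal H .
\end{equation}
This must hold for every choice of $\mathcal A$ and of the transmitted symbols. The decoder is not told $\mathcal A$.
\item The code is MDS: for each $\cT\subseteq[N]$ with $|\cT|=K$, the map $(f_n)_{n\in\cT}:\F^K\to\F^K$ is injective, and hence bijective.
\end{itemize}
The least $t$ for which a $t$-correct code exists is $t^*(N,K,\beta,v)$. It may depend on $q$. By an \emph{$(N,K)$ MDS code over $s$ symbols} we mean a set of $s^K$ words in $[s]^N$, each of which is determined by any $K$ of its entries.

For a vector space $V$, we write $V[X]_{<r}$ for the polynomials of degree less than $r$ with coefficients in $V$. The zero polynomial has degree $-\infty$. Exactly one member of $V[X]_{<r}$ takes prescribed values at $r$ distinct scalars, and this includes the case $r=0$. Constants in $O(\cdot)$ are absolute.

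\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $N>K>\beta\ge1$ and $v\ge2$. There is a number $q_0=q_0(N,K)$, with $\log q_0\le N^{O(K)}$, such that over every alphabet of size $q\ge q_0$,
\begin{equation}
t^*(N,K,\beta,v)=\begin{cases}
K & \text{if $q$ is the $K$-th power of an integer},\\
K+1 & \text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}

The distinction between the two cases comes from the next theorem, which does not require a large alphabet.

\begin{theorem}\label{thm:K}
Let $N>K>\beta\ge1$, $v\ge2$ and $q\ge2$. A $K$-correct code exists if and only if $q=s^K$ for an integer $s$ and there is an $(N,K)$ MDS code over $s$ symbols.
\end{theorem}

Achievability for both theorems is proved in Section \ref{sec:ach}, and the converses in Section \ref{sec:con}. The excluded cases $N=K$, $\beta=0$ and $v=1$ are trivial as far as the adversary is concerned. If $N=K$, node $n$ can store $x_{nn}$. If $\beta=0$ or $v=1$, every MDS code is $K$-correct.

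When $N$ is large, a linear code needs $2\beta(v-1)$ nodes beyond the $K$ required with no adversary. Theorem \ref{thm:main} reduces this excess to at most one. This remains true for $\beta=K-1$ and $v=N$, so no mechanism for limiting the number of versions is needed. For $N\ge K+2$, the right side of \eqref{eq:linear} is at least $K+2$, which gives $t^*<t^*_{\mathrm{linear}}$ over every sufficiently large field.

\section{Achievability proof for $t^*(N,K,\beta,v)$}\label{sec:ach}
We begin with the easy case. Suppose that $q=s^K$ and that there is an $(N,K)$ MDS code over $s$ symbols. Index its words as $(c_1(x),\dots,c_N(x))$, $x\in\F$. Identify $\F$ with $[s]^K$, and put
\begin{equation}\label{eq:split}
f_n(x_{n1},\dots,x_{nK})=\big(c_n(x_{n1}),\dots,c_n(x_{nK})\big).
\end{equation}
For an honest source $k$, any $K$ nodes hold $K$ entries of the word indexed by $x_k$, and these determine $x_k$. So the code is $K$-correct. This is the ``if'' part of Theorem \ref{thm:K}.

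The rest of the section proves the following.

\begin{lemma}\label{lem:main}
Let $N>K\ge2$. There is a number $q_1$, with $\log q_1\le N^{O(K)}$, such that every alphabet of size $q\ge q_1$ has a code that is $(K+1)$-correct for all $\beta$ and $v$.
\end{lemma}

This gives achievability in Theorem \ref{thm:main}, with $q_0=q_1^K$. Indeed, $t^*\le K+1$ for all $q\ge q_0$. If moreover $q=s^K$, then $s\ge q_1$, so Lemma \ref{lem:main} provides an MDS code over $s$ symbols, and \eqref{eq:split} applies.

The idea is to give each symbol many coordinates, over different prime fields, and to let it lack one of them. The Chinese remainder theorem then allows an alphabet of any large size. Each encoding node spends at most $K$ coordinates on dealing with the missing ones, and applies \eqref{eq:split} in all the others. The information in the spent coordinates is passed to the decoder through additive offsets, which the $(K+1)$-th node makes visible.

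\subsection{Code Construction}
Let $\nu=N+K$, and call the elements of $[\nu]$ \emph{columns}. Column $n\le N$ belongs to encoding node $n$, and column $N+k$ belongs to source $k$. We first need some designs whose size does not depend on $q$.

\begin{definition}
An \emph{$r$-pattern} assigns a letter to each of $r$ columns, and a \emph{word} assigns a letter to every column. A word \emph{contains} its restrictions. A set $\cB$ of words \emph{tiles} a set $Y$ of $r$-patterns if every member of $Y$ is contained in exactly one word of $\cB$, and no other $r$-pattern is contained in a word of $\cB$.

Let $U$ and $W$ be disjoint finite sets of \emph{special} and \emph{ordinary} letters. The \emph{content} of a pattern is the vector $m\in\Z_{\ge0}^U$ that counts the occurrences of each special letter, and $|m|=\sum_\alpha m_\alpha$. A set $D\subseteq\Z_{\ge0}^U$ is \emph{admissible} if it contains $0$, is closed downward in the coordinatewise order, and has $|m|\le K$ for all $m\in D$. We write $Y(D,W)$ for the set of $K$-patterns over $U\cup W$ with content in $D$.
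\end{definition}

\begin{lemma}\label{lem:tile}
There is a positive integer $w$, with $\log w\le N^{O(K)}$, such that $Y(D,[w])$ has a tiling $\cB_D$ whenever $|U|\le K$ and $D\subseteq\Z_{\ge0}^U$ is admissible.
\end{lemma}
The proof is in the Appendix. We fix one tiling $\cB_D$ for each $U$ and $D$ that arise below.

\textbf{Step 1} (Parameters). Put
\[
B=K(K+1),\qquad \ell=(K+1)^2,\qquad L=N\ell(2B+1),\qquad z=\big\lfloor q^{1/(K(L+2))}\big\rfloor .
\]
Choose distinct primes $s_1,\dots,s_L\in[z,2z]$. Let $V_j=\F_{s_j}^K$, $M_j=s_j^K$ and $M=\prod_jM_j$. Since $M/M_j$ is invertible modulo $M_j$, there are integers $0\le u_j<M_j$ and $Q$ with
\begin{equation}\label{eq:crt}
q=QM+\sum_{j=1}^L u_j\frac{M}{M_j}.
\end{equation}
The choice of $z$ gives
\begin{equation}\label{eq:Q}
2^{-KL}z^{2K}-L\le Q\le 2^{K(L+2)}z^{2K}.
\end{equation}
Choose a prime $R$ with $(1-\frac1{4w})\frac Qw\le R\le\frac Qw$, and put $u_0=Q-wR$. Then $0\le u_0\le Q/(4w)\le R/3$. We also require
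\begin{equation}\label{eq:large}
z>\nu,\qquad \nu+L(2z)^K\le R/2,\qquad 2^{L+1}Q\,(2z)^{K^2}\le z^\ell .
\end{equation}

All of this is possible once $\log z$ exceeds a fixed polynomial in $N$ and $\log w$. The inequalities \eqref{eq:large} follow from \eqref{eq:Q}, from $R\ge 3Q/(4w)$, and from $\ell=K^2+2K+1$. The primes exist by the prime number theorem in the form $\sum_{p\le x}\log p=x+O(xe^{-c\sqrt{\log x}})$, with $c>0$ absolute \cite[Chapter 6]{MV}. As $L=O(N^5)$, it is enough that $q\ge q_1$, for a suitable $q_1$ with $\log q_1\le N^{O(K)}$.

\textbf{Step 2} (The alphabet). The columns are distinct elements of $\F_R$ and of each $\F_{s_j}$. By \eqref{eq:large} and $u_0\le R/3$, there are disjoint sets $\Lambda_0,\dots,\Lambda_L\subseteq\F_R\setminus[\nu]$ with $|\Lambda_j|=u_j$. The elements of their union $\Lambda$ are \emph{special labels}, and the elements of $\F_R\times[w]$ are \emph{ordinary labels}.

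A symbol $x$ consists of a label and of coordinates $x^{(j)}\in V_j$, $j\in[L]$, with one exception: if the label is in $\Lambda_j$ with $j\ge1$, then the $j$-th coordinate is absent. By \eqref{eq:crt}, the number of symbols is
\[
(wR+u_0)M+\sum_{j=1}^Lu_jM/M_j=q .
\]
We identify them with the elements of $\F$.

\textbf{Step 3} (Frames). A \emph{frame} is a triple $(P,(G_j)_{j\in J},b)$ of the following form.
\begin{itemize}
\item $P\in\F_R[X]$ is monic of degree $K$. Let $U$ be the set of its roots in $\Lambda$, let $\mu_\alpha$ be the multiplicity of the root $\alpha\in U$, and let $J=\{j\in[L]:U\cap\Lambda_j\ne\varnothing\}$. Note that $|J|\le|U|\le K$.
\item $G_j\in V_j[X]_{<K}$ for each $j\in J$.
\item $b$ is a word of $\cB_D$, where $D$ is the admissible set
\begin{equation}\label{eq:D}
D=\Big\{m\in\Z_{\ge0}^U:\ m_\alpha\le\mu_\alpha\text{ for }\alpha\in U,\quad \deg G_j<K-\sum_{\alpha\in U\cap\Lambda_j}m_\alpha\text{ for }j\in J\Big\}.
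\end{equation}
\end{itemize}
A symbol $x$ \emph{fits} this frame in column $n\in[\nu]$ if two conditions hold.
\begin{itemize}
\item Its label is $b_n$ when $b_n\in U$, and is $(P(n),b_n)$ when $b_n\in[w]$.
\item $x^{(j)}=G_j(n)$ for every $j\in J$ for which $x$ has a $j$-th coordinate.
\end{itemize}
A fitting symbol has all the coordinates $j\notin J$, and the frame places no condition on them.

\begin{lemma}\label{lem:frame}
Given $K$ distinct columns and a symbol in each, there is exactly one frame that these symbols fit in their respective columns.
\end{lemma}
We prove this in Section \ref{sec:proof}.

\textbf{Step 4} (Encoding). Node $n$ places the received symbols $x_{n1},\dots,x_{nK}$ in columns $N+1,\dots,N+K$, and takes the frame that they fit. Let $J_n$ be the set $J$ of this frame. The \emph{header} $\eta_{nk}$ consists of $J_n$, the label of $x_{nk}$, and those coordinates $x_{nk}^{(j)}$, $j\in J_n$, that are present. Since $x_{nk}$ fits the frame in column $N+k$, \emph{the header is determined by the frame and $k$}.

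There are at most $(w+1)R\le2Q$ labels, and so at most $2^L\cdot2Q\cdot(2z)^{K^2}\le z^\ell$ possible headers. Fix an injective representation of the headers by strings of $\ell$ digits from $\{0,\dots,z-1\}$. These digits are distinct elements of every $\F_{s_j}$.

Identify $[L]$ with $[N]\times[\ell]\times[2B+1]$, and say that node $n$ \emph{owns} the coordinates $(n,i,e)$. Define the offset $\delta_{nk}^{(j)}\in\F_{s_j}$ by
\[
\delta_{nk}^{(j)}=\begin{cases}
\text{the $i$-th digit of }\eta_{nk} & \text{if }j=(n,i,e),\\
0 & \text{if node $n$ does not own $j$}.
\end{cases}
\]
For $a\in V_j$, write $a(X)=\sum_{i=1}^Ka_iX^{i-1}\in\F_{s_j}[X]$. Node $n$ stores the unique symbol $y_n$ that fits its frame in column $n$ and whose remaining coordinates are
\begin{equation}\label{eq:enc}
y_n^{(j)}=\Big(x_{nk}^{(j)}(n)+\delta_{nk}^{(j)}\Big)_{k\in[K]},\qquad j\notin J_n .
\end{equation}
This defines $f_n:\F^K\to\F$. We write $y_{nk}^{(j)}$ for the $k$-th entry of $y_n^{(j)}$.

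\subsection{Decoding Algorithm}
Algorithm \ref{alg} treats each source separately. It first estimates every coordinate from $K$ nodes other than the owner of that coordinate. Comparing the estimate with the owner's symbol gives an estimate of the owner's offset. Majority votes on the offsets recover the headers, and the headers repair the coordinates for which interpolation may have failed. If an instruction cannot be carried out for some $k$, the decoder returns an arbitrary $\hat x_k$. We will see that this never happens for an honest source.

\begin{algorithm}
\caption{Decoding from $K+1$ nodes}\label{alg}
\KwIn{$\cT\subseteq[N]$ with $|\cT|=K+1$, and $(y_n)_{n\in\cT}$}
\KwOut{$\hat x_1,\dots,\hat x_K$}
\For{$k\in[K]$}{
  \For{$j\in[L]$, with owner $o$}{
    $a_j\gets0$, $d_j\gets0$\;
    \If{every $y_n$, $n\in\cT$, has a $j$-th coordinate}{
      choose $\cT_j\subseteq\cT\setminus\{o\}$ with $|\cT_j|=K$\;
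      $a_j\gets$ the element of $V_j$ with $a_j(n)=y_{nk}^{(j)}$ for all $n\in\cT_j$\;
      \If{$o\in\cT$}{$d_j\gets y_{ok}^{(j)}-a_j(o)$\;}
    }
  }
  \For{$n\in\cT$}{
    $\hat\eta_n\gets$ the header whose $i$-th digit is the majority of $d_{(n,i,e)}$, $e\in[2B+1]$, read as least nonnegative residues\;
    overwrite $a_j$ with the value recorded in $\hat\eta_n$, for each coordinate $j$ recorded there\;
  }
  $\hat x_k\gets$ the symbol with the label recorded in $\hat\eta_{\min\cT}$ and with coordinates $a_j$, omitting any coordinate that this label lacks\;
}
\end{algorithm}

\subsection{Correctness Proof}\label{sec:proof}
We first show that the encoding is well defined.

\begin{proof}[Proof of Lemma \ref{lem:frame}]
For $\alpha\in\Lambda$, let $m_\alpha$ be the number of given symbols with label $\alpha$. For $j\in[L]$, let $m(j)=\sum_{\alpha\in\Lambda_j}m_\alpha$. Form a $K$-pattern $\rho$ by keeping each special label, and the $[w]$-part of each ordinary label. In any frame that the symbols fit, $b$ contains $\rho$. Since $\cB_D$ tiles $Y(D,[w])$, the vector $m$ is supported on $U$ and belongs to $D$.

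By \eqref{eq:D}, we then have $P=P_0\prod_\alpha(X-\alpha)^{m_\alpha}$, with $P_0$ monic of degree $K-|m|$. The ordinary labels prescribe the values of $P$ at $K-|m|$ columns. No column lies in $\Lambda$, so this amounts to prescribing the values of $P_0$ there. Exactly one $P$ meets these conditions, and it determines $U$ and $J$.

For $j\in J$, exactly $K-m(j)$ of the symbols have a $j$-th coordinate. They prescribe $K-m(j)$ values of $G_j$, while \eqref{eq:D} requires $\deg G_j<K-m(j)$. Exactly one $G_j$ meets these conditions.

For this choice of $P$ and $(G_j)_{j\in J}$, we do have $m\in D$. Hence exactly one word $b\in\cB_D$ contains $\rho$. The symbols fit the resulting frame, and no other.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
\textbf{Step 1} (The MDS property). Suppose that all nodes receive $x_1,\dots,x_K$. They then use the same frame, and $y_n$ fits it in column $n$. By Lemma \ref{lem:frame}, any $K$ stored symbols determine this frame. The frame determines the label of each $x_k$ and its coordinates in $J$. It also determines the headers, and therefore all the offsets. For $j\notin J$, subtracting the offsets in \eqref{eq:enc} leaves $K$ values of the polynomial $x_k^{(j)}(X)$, which determine $x_k^{(j)}$. So any $K$ stored symbols determine $x_1,\dots,x_K$.

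\textbf{Step 2} (Recovery of an honest message). Let $k\in\mathcal H$, and let the other sources send arbitrary symbols. The nodes of $\cT$ may now use different frames. Nevertheless, the set $J^*=\bigcup_{n\in\cT}J_n$ has at most $K(K+1)=B$ elements.

Let $j\notin J^*$, and let $o$ be its owner. Every $y_n$, $n\in\cT$, has a $j$-th coordinate, and \eqref{eq:enc} gives
\[
y_{nk}^{(j)}=x_k^{(j)}(n)+\delta_{nk}^{(j)},\qquad n\in\cT .
\]
The offset is zero for $n\ne o$. Thus the algorithm finds $a_j=x_k^{(j)}$, and it finds $d_j=\delta_{ok}^{(j)}$ if $o\in\cT$.

It follows that at most $B$ of the $2B+1$ votes for any digit are wrong. So $\hat\eta_n=\eta_{nk}$ for every $n\in\cT$. Each of these headers gives the label of $x_k$. Together they give every coordinate $j\in J^*$ that $x_k$ has, and the other coordinates were already correct. Hence $\hat x_k=x_k$, which is \eqref{eq:correct}.
\end{proof}

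\section{Converse proof for $t^*(N,K,\beta,v)$}\label{sec:con}
When all sources are honest, the decoder must distinguish $q^K$ message vectors using $t$ symbols. Hence $t^*\ge K$. The converse of Theorem \ref{thm:main} therefore follows from the ``only if'' part of Theorem \ref{thm:K}, which we now prove. The idea is that $K$ stored symbols always look like the result of an honest execution. One adversarial source with two versions is enough for the argument.

Consider a $K$-correct code. Fix $x_2,\dots,x_K\in\F$, and put
\[
c_n(a)=f_n(a,x_2,\dots,x_K),\qquad S_n=\{c_n(a):a\in\F\}.
\]
For $\cT\subseteq[N]$ with $|\cT|=K$, let $E_\cT=\{(c_n(a))_{n\in\cT}:a\in\F\}$. The MDS property gives $|E_\cT|=q$.

\textbf{Step 1}. Take $a,a'\in\F$ and $n_0\in\cT$. Let source $1$ send $a'$ to node $n_0$ and $a$ to every other node, while each source $k\ge2$ honestly sends $x_k$. Let $y\in\F^\cT$ be the vector stored in $\cT$. By the MDS property, $y$ is also stored when all sources honestly send some $x'_1,\dots,x'_K$. The decoder sees the same input in both executions, so \eqref{eq:correct} forces $x'_k=x_k$ for all $k\ge2$. Therefore $y=(c_n(x'_1))_{n\in\cT}\in E_\cT$.

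\textbf{Step 2}. By Step 1, a member of $E_\cT$ stays in $E_\cT$ when its entry at any $n_0$ is replaced by any element of $S_{n_0}$. Changing one entry at a time, we obtain $E_\cT=\prod_{n\in\cT}S_n$. Hence
\begin{equation}\label{eq:prod}
\prod_{n\in\cT}|S_n|=q\qquad\text{whenever }|\cT|=K .
\end{equation}

\textbf{Step 3}. Let $n\ne n'$. Since $N>K$, there is a set of $K-1$ nodes that contains neither. Adding $n$ or $n'$ to this set and applying \eqref{eq:prod} gives $|S_n|=|S_{n'}|$. So all the $S_n$ have the same size $s$, and $q=s^K$. Finally, identify each $S_n$ with $[s]$. The $s^K$ words $(c_1(a),\dots,c_N(a))$, $a\in\F$, are determined by any $K$ of their entries, so they form an $(N,K)$ MDS code over $s$ symbols. This completes the proofs of Theorems \ref{thm:main} and \ref{thm:K}.

\section{Discussion and Concluding Remarks}\label{sec:disc}
Over a sufficiently large alphabet, inconsistent sources cost the decoder at most one extra node. For $N>K>\beta\ge1$ and $v\ge2$, that node is needed exactly when the alphabet size is not a $K$-th power. We close with three remarks.

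\subsection{Decoding complexity}
The decoder of \cite{AM20} searches through the possible adversarial sets and their behaviors. Algorithm \ref{alg} needs no such search, and it does not use the tilings. It performs at most $KL$ interpolations and $K(K+1)\ell$ majority votes. If the $\Lambda_j$ are taken to be intervals, and symbols and headers are numbered in mixed radix, its running time is polynomial in $N$ and $\log q$. The encoders do use the tilings, whose sizes are independent of $q$ but large in terms of $N$ and $K$.

\subsection{Fields of large extension degree}
For fields such as $\F_{2^m}$, there is a much simpler code that works at a much smaller size.

\begin{lemma}
Let $N>K\ge2$ and $q=p^m$, where $p$ is prime and $m\ge(K+1)(\lceil\log_pN\rceil+K-1)$. Then there is an explicit code that is $(K+1)$-correct for all $\beta$ and $v$.
\end{lemma}
\begin{proof}
Choose $m'\equiv m\pmod K$ with $0\le m'-\lceil\log_pN\rceil<K$. Put $r=p^{m'}$ and $s=p^{(m-m')/K}$, so that $q=s^Kr$ and $N\le r\le s$. Write symbols as pairs $(a,b)\in\F_s^K\times\F_r$, and read $a$ as a polynomial of degree less than $K$. Fix an injection $\iota:\F_r\to\F_s$, distinct $\lambda_1,\dots,\lambda_N\in\F_s$, and distinct $\theta_1,\dots,\theta_N\in\F_r$. On receiving $(a_k,b_k)$, $k\in[K]$, node $n$ stores
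\[
\Big(\big(a_k(\lambda_n)+\iota(b_k)\lambda_n^K\big)_{k\in[K]},\ \sum_{k=1}^Kb_k\theta_n^{k-1}\Big).
\]
If all sources are honest, any $K$ nodes determine first the $b_k$ and then the $a_k$. If source $k$ is honest, any $K+1$ nodes determine the polynomial $a_k(X)+\iota(b_k)X^K$, and hence its message.
\end{proof}

\subsection{Small prime fields}
For fixed $K$, Theorem \ref{thm:main} applies to symbols with a number of bits polynomial in $N$. We have not determined $t^*$ for all $q<q_0$. In particular, we do not know whether $K+1$ nodes suffice over prime fields whose size is polynomial in $N$.

\appendix[Proof of Lemma \ref{lem:tile}]
We prove a stronger statement, Lemma \ref{lem:ind}, by induction on the number of special entries in a pattern. It rests on two lemmas that involve only ordinary letters.

Fix a prime $p$ with $\nu\le p\le2\nu$, so that the columns are distinct elements of $\F_p$. All vector spaces below are over $\F_p$. We also consider words on a subset $I\subseteq[\nu]$ of the columns. For a fixed $r$, let $\partial b$ be the formal sum of the $r$-patterns contained in the word $b$. Extend $\partial$ additively, and identify a set with the sum of its elements. Then $\cB$ tiles $Y$ exactly when $\partial\cB=Y$.

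An integer combination $Y$ of $r$-patterns on $I$ is \emph{balanced} if the following holds for every pattern $\tau$ with at most $r$ entries: the total coefficient of the extensions of $\tau$ with domain $T$ is the same for all $r$-sets $T$ with $\dom\tau\subseteq T\subseteq I$. We denote this common value by $d_Y(\tau)$. Every $\partial b$ is balanced, and so are sums and differences of balanced combinations.

For $1\le r<|I|$ and a vector space $V$, let
\[
\cC(V)=\{(G(n))_{n\in I}:G\in V[X]_{<r}\}.
\]
Every coset of $\cC(V)$ in $V^I$ tiles the set of all $r$-patterns on $I$ over $V$. Let $\cC^\perp\subseteq\F_p^I$ be the dual of the Reed--Solomon code $\cC(\F_p)$. Its nonzero vectors have weight at least $r+1$, and every set of $r+1$ columns of $I$ is the support of one of them. A word $y\in V^I$ lies in $\cC(V)$ if and only if $\sum_nh_ny_n=0$ for all $h\in\cC^\perp$.

The first lemma is a partite form of the construction in \cite{DKP}.

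\begin{lemma}\label{lem:abs}
Let $1\le r<|I|$, and let $Y$ be a balanced set of $r$-patterns on $I$ over an alphabet $W_0$ of size $\omega\ge2$. There are sets $\cB^+,\cB^-$ of words on $I$, using $W_0$ and at most $\omega^{O(\nu^2)}$ new letters, such that
\begin{itemize}
\item $\partial\cB^+=\partial\cB^-+Y$;
\item no $r$-pattern is contained in two words of $\cB^+$;
\item every word of $\cB^+\cup\cB^-$ has at most $r$ entries in $W_0$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1}. We find a signed sum $\Phi$ of words with $\partial\Phi=Y$. Represent a pattern $\tau$ by the monomial $\prod_{n\in\dom\tau}\xi_{n,\tau_n}$ in commuting variables. Fix a letter $*\in W_0$, and put
\[
\Phi=\sum_\tau d_Y(\tau)\prod_{n\in\dom\tau}(\xi_{n,\tau_n}-\xi_{n,*})\prod_{n\in I\setminus\dom\tau}\xi_{n,*},
\]
where $\tau$ runs over the patterns over $W_0$ with at most $r$ entries. Restricting words to an $r$-set $T$ amounts to setting the variables of all other columns equal to $1$. This kills the terms with $\dom\tau\not\subseteq T$. What remains is the expansion of
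\[
\sum_{\rho\in Y,\ \dom\rho=T}\ \prod_{n\in T}\big((\xi_{n,\rho_n}-\xi_{n,*})+\xi_{n,*}\big).
\]
Thus $\partial\Phi=Y$. For each domain, the numbers $d_Y(\tau)$ sum to at most $\omega^r$. So $\Phi$ is a sum of at most $3^\nu\omega^r$ terms $\pm b$, counted with repetition.

\textbf{Step 2}. Let $V=\F_p^I$, and let $e=(e_n)_{n\in I}$ be the word formed by its standard basis. The signed sum
\[
Z=\sum_{c\in\cC(V)}c\ -\sum_{c\in e+\cC(V)}c
\]
of words satisfies $\partial Z=0$. For an $r$-set $T$, let $c_T\in\cC(V)$ be the word that agrees with $e$ on $T$. By Lagrange interpolation, its entry in a column $n\notin T$ is a vector with support exactly $T$. So this entry differs from $e_n$, and from the entry in column $n$ of every other $c_{T'}$.

For each term $\varepsilon b$ of $\Phi$, where $\varepsilon=\pm1$, add a copy of $\varepsilon Z$. In column $n$ of this copy, rename $e_n$ as $b_n$, and replace all other letters by new ones. Cancel $\varepsilon b$ against the copy of $-\varepsilon e$. Call the remaining words \emph{first-round words}. Each has at most $r$ entries in $W_0$.

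An $r$-pattern with a new letter is contained in at most one positive first-round word. An $r$-pattern $\rho$ over $W_0$, with domain $T$, is contained only in copies of $c_T$. There is one such copy for each term of $\Phi$ that contains $\rho$, and it has the sign of that term. These signs sum to the coefficient of $\rho$ in $Y$, which is $0$ or $1$. We can therefore pair each negative word containing $\rho$ with a distinct positive one, leaving at most one positive word unpaired. Do this for every $\rho$. No word belongs to two pairs.

\textbf{Step 3}. Let $a^+$ and $a^-$ be the positive and negative words of a pair. They come from different copies of $Z$, so they agree exactly on $T$, as do $e$ and $c_T$. Add a copy of $Z$ in which $e$ is renamed as $a^+$, $c_T$ is renamed as $a^-$, and all other letters are new. This cancels both words of the pair. The remaining words of the copy, called \emph{second-round words}, have letters of $W_0$ only in the columns of $T$. After treating every pair, let $\cB^+$ and $\cB^-$ be the lists of surviving positive and negative words. Then $\partial\cB^+-\partial\cB^-=Y$.

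By Step 2, no two surviving positive first-round words share an $r$-pattern. Now let $\rho$ be an $r$-pattern in a positive second-round word for the pair $(a^+,a^-)$. It lies in no other positive word of that copy of $Z$, and in particular it is not contained in $a^-$. If $\rho$ has a letter that is new in this copy, it occurs in no other positive word at all.

Otherwise, all entries of $\rho$ come from $a^+$ or $a^-$, and at least one is an entry of $a^+$ outside $T$. That letter belongs to no other paired word, so $\rho$ occurs in no other second-round copy. If $\rho$ is contained in $a^+$, the only positive first-round word containing it was $a^+$, which has been cancelled. If not, $\rho$ has new letters from two different first-round copies, and no first-round word contains it.

So all coefficients of $\partial\cB^+$ are at most $1$. The same holds for $\partial\cB^-=\partial\cB^+-Y$, and both lists are sets. We used at most $(1+2^\nu)3^\nu\omega^r$ copies of $Z$, each with at most $\nu p^\nu$ new letters. This gives the stated bound.
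\end{proof}

The second lemma tiles several sets at once, while keeping the different tilings apart.

\begin{lemma}\label{lem:apart}
There is an integer $\gamma$, with $\nu\le\gamma=O(\nu^3)$, that has the following property. Let $r\ge0$ and $|W_0|=\omega\ge2$. For each of at most $\nu^\nu$ indices $\sigma$, let $I_\sigma\subseteq[\nu]$ have more than $r$ columns, and let $Y_\sigma$ be a balanced set of $r$-patterns on $I_\sigma$ over $W_0$. Let $W\supseteq W_0$, where $|W|\ge\omega^\gamma$ is a power of $p$. Then there are sets $\cB_\sigma$ of words on $I_\sigma$ over $W$ such that
\begin{enumerate}
\item[(a)] $\cB_\sigma$ tiles the set of $r$-patterns on $I_\sigma$ over $W$ that are not in $Y_\sigma$;
\item[(b)] every word of $\cB_\sigma$ has at most $r$ entries in $W_0$;
\item[(c)] for $\sigma\ne\sigma'$, a word of $\cB_\sigma$ and a word of $\cB_{\sigma'}$ agree in at most $r$ columns.
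\end{enumerate}
\end{lemma}
\begin{proof}
For each $\sigma$, take a word $g_\sigma$ on $I_\sigma$ whose letters are new and used nowhere else. If $r=0$, the only $r$-pattern is the empty one. We then take $\cB_\sigma=\{g_\sigma\}$ if $Y_\sigma=\varnothing$, and $\cB_\sigma=\varnothing$ otherwise. From now on let $r\ge1$.

\textbf{Step 1}. Apply Lemma \ref{lem:abs} to each $Y_\sigma$, with disjoint sets of new letters, to obtain $\cB_\sigma^\pm$. Call $g_\sigma$ and the words of $\cB_\sigma^\pm$ the \emph{templates} of $\sigma$. A template has at most $r$ entries in $W_0$. Hence templates of different indices agree in at most $r$ columns.

The number $A$ of pairs (column, letter), with the letter in $W_0$ or new, is at most $\omega^{O(\nu^2)}$. Let $V$ be a vector space of size $|W|$. Assign vectors of $V$ to these pairs so that every set of at most $3\nu$ of them is linearly independent. A greedy choice succeeds if $|V|>(pA)^{3\nu}$, which holds for a suitable $\gamma=O(\nu^3)$. In each column, identify $W$ with $V$ by a bijection that sends each letter of $W_0$ to its assigned vector. Represent the new letters by their assigned vectors as well.

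\textbf{Step 2}. Fix $\sigma$ and omit it from the notation. For $b\in\cB^+$, define a subspace of $V$ and a box of words by
\[
S_b=\Big\{\sum_{n\in I}h_n(b_n-g_n):h\in\cC^\perp\Big\},\qquad X_b=b+S_b^I .
\]
The linear map $h\mapsto\sum_nh_n(b_n-g_n)$ from $\cC^\perp$ to $S_b$ extends to $\F_p^I$. So it has the form $h\mapsto\sum_nh_ny_n$ for some $y\in S_b^I$. Then $b-y$ belongs to $X_b\cap(g+\cC(V))$, and this intersection is therefore a coset of $\cC(V)\cap S_b^I=\cC(S_b)$. Both this coset and $b+\cC(S_b)$ tile the $r$-patterns of $X_b$.

We claim that for distinct $b,b'\in\cB^+$, the boxes $X_b$ and $X_{b'}$ share no $r$-pattern. The words $b$ and $b'$ agree in at most $r-1$ columns. A shared pattern would thus give a column $n_0$ with $b_{n_0}\ne b'_{n_0}$, and vectors $h,h'\in\cC^\perp$, such that
\[
b_{n_0}-b'_{n_0}=\sum_nh_n(b_n-g_n)-\sum_nh'_n(b'_n-g_n).
\]
This relation involves at most $3\nu$ of the assigned vectors, so we may compare coefficients. Those of the $g_n$ give $h=h'$. The others give $h_{n_0}=1$, and $h_n=0$ in every other column where $b$ and $b'$ differ. So $h$ is nonzero and has weight at most $r$, a contradiction.

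\textbf{Step 3}. Start from the tiling $g+\cC(V)$ of all $r$-patterns. For each $b\in\cB^+$, replace its part inside $X_b$ by $b+\cC(S_b)$. By Step 2, these replacements do not interfere. The result tiles all $r$-patterns and includes $\cB^+$. Now replace $\cB^+$ by $\cB^-$. The resulting set $\cB_\sigma$ satisfies (a), and each of its words differs from a template of $\sigma$ by an element of $\cC(V)$.

Let $y\in\cB_\sigma$, and let $y^\circ$ be such a template. For a set $S\subseteq I_\sigma$ of $r+1$ columns, choose $h\in\cC^\perp$ with support $S$. This choice can be made to depend only on $S$, and not on $\sigma$. Then
\begin{equation}\label{eq:syn}
\sum_{n\in S}h_ny_n=\sum_{n\in S}h_ny^\circ_n .
\end{equation}
If all entries of $y$ on $S$ were in $W_0$, then \eqref{eq:syn} and linear independence would give $y^\circ=y$ on $S$. This is impossible for a template, which proves (b). If $y$ agreed on $S$ with a word of $\cB_{\sigma'}$, then \eqref{eq:syn} and linear independence would make their templates agree on $S$. This proves (c).
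\end{proof}

\begin{lemma}\label{lem:ind}
Let $0\le i\le K$ and $\gamma_i=\gamma(2K\gamma)^i$. Let $|U|\le K$, and let $D\subseteq\Z_{\ge0}^U$ be admissible, with $|m|\le i$ for all $m\in D$. Let $Y\subseteq Y(D,W_0)$ be balanced, where $|W_0|=\omega\ge2$. If $W\supseteq W_0$ and $|W|\ge\omega^{\gamma_i}$ is a power of $p$, then $Y(D,W)\setminus Y$ has a tiling.
\end{lemma}
\begin{proof}
The case $i=0$ is Lemma \ref{lem:apart}(a), with $r=K$ and one index. Let $i\ge1$ and $r=K-i$. Write $D_l=\{m\in D:|m|\le l\}$. Choose $W_0\subseteq W_1\subseteq W_2\subseteq W$, where $|W_1|$ is the least power of $p$ that is at least $\omega^\gamma$, and $|W_2|=|W_1|^{\gamma_{i-1}}$. This is possible, since $|W_1|\le\omega^{2\gamma}$ and so $|W_2|^K\le|W|$. Let $H$ be the set of patterns in $Y(D,W_1)$ with exactly $i$ special entries. It is balanced, because membership in it depends only on content.

\textbf{Step 1}. We construct a tiling $\mathcal S_Y$ of
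\begin{equation}\label{eq:local}
\big(Y(D_{i-1},W_2)\cup H\big)\setminus Y .
\end{equation}
Let $\sigma$ run over the $i$-patterns over $U$ with content in $D$. There are at most $(K+1)^\nu\le\nu^\nu$ of them. Put $I_\sigma=[\nu]\setminus\dom\sigma$, so that $|I_\sigma|>r$. Let $Y_\sigma$ be the set of $r$-patterns $\rho$ on $I_\sigma$ with $\sigma\cup\rho\in Y$. These have all their entries in $W_0$, and $Y_\sigma$ is balanced because $Y$ is. Apply Lemma \ref{lem:apart} with the alphabet $W_1$, and let $\mathcal Q$ be the set of all words $\sigma\cup b$ with $b\in\cB_\sigma$.

By (a), the $K$-patterns with $i$ special entries that occur in $\mathcal Q$ are exactly those of $H\setminus Y$, and each occurs once. A $K$-pattern with fewer special entries has at least $r+1$ ordinary ones. By (a) and (c), it occurs at most once in $\mathcal Q$. By (b), it does not occur if it belongs to $Y$. Hence, with $\partial$ taken for $K$-patterns,
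\[
\partial\mathcal Q+Y=H+Y'
\]
for a set $Y'\subseteq Y(D_{i-1},W_1)$. This identity also shows that $Y'$ is balanced. By induction, $Y(D_{i-1},W_2)\setminus Y'$ has a tiling. Its union with $\mathcal Q$ tiles \eqref{eq:local}.

The same argument with $\varnothing$ in place of $Y$ gives a tiling $\mathcal S_\varnothing$ of $Y(D_{i-1},W_2)\cup H$. By induction, there is also a tiling of $Y(D_l,W_2)$ for each $0\le l<i$.

\textbf{Step 2}. For suitable vector spaces $V$ and $V'$, identify $W_2$ with $W_1\times V$ and $W$ with $W_2\times V'$, so that $W_1=W_1\times\{0\}$ and $W_2=W_2\times\{0\}$. To \emph{lift} a word over $U\cup W_2$ along $G\in V'[X]_{<K}$, replace each ordinary letter $x$ in column $n$ by $(x,G(n))$.

For each such $G$, let $l(G)$ be the largest $l\le i-1$ with $\deg G<K-l$. Lift a tiling of $Y(D_{l(G)},W_2)$ along $G$. A pattern of $Y(D,W)$ with $l<i$ special entries occurs in this lift exactly when $\deg G<K-l$ and $G$ matches the $V'$-parts of its $K-l$ ordinary entries. There is exactly one such $G$. So the lifts together tile $Y(D_{i-1},W)$.

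\textbf{Step 3}. We have $|V'|\ge|W_2|^{K-1}\ge|V|^r$. So there is an injection $\varphi:V[X]_{<r}\to V'$ with $\varphi(0)=0$. Consider the pairs $(\Psi,G)$ with
\[
\Psi\in V[X]_{<r},\qquad G\in\varphi(\Psi)X^r+V'[X]_{<r}.
\]
No $G$ occurs in two pairs. Each such $G$ has degree at most $r=K-i$, so $l(G)=i-1$.

For each pair, shift $\mathcal S_\varnothing$ by adding $\Psi(n)$ to the $V$-part of every ordinary letter in column $n$. Lift the result along $G$, in place of the tiling used for $G$ in Step 2. The shift preserves $Y(D_{i-1},W_2)$, so the patterns with fewer than $i$ special entries are covered as before.

A pattern of $Y(D,W)$ with exactly $i$ special entries has $r$ ordinary entries. It is covered by the pair $(\Psi,G)$ exactly when $\Psi$ matches their $V$-parts and $G$ matches their $V'$-parts. Exactly one $\Psi$ meets the first condition, and then exactly one $G\in\varphi(\Psi)X^r+V'[X]_{<r}$ meets the second. We have therefore tiled $Y(D,W)$.

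Finally, use $\mathcal S_Y$ instead of $\mathcal S_\varnothing$ for the pair $(0,0)$. This removes exactly the patterns of $Y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tile}]
Let $w$ be the least power of $p$ that is at least $2^{\gamma_K}$. Apply Lemma \ref{lem:ind} with $i=K$, $\omega=2$, $Y=\varnothing$ and $W=[w]$. Since $\nu\le2N$, we have $\log w=O(\gamma_K)\le N^{O(K)}$.
\end{proof}

\end{document}
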